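# Phase retrieval for biharmonic waves with an unknown incident field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the modulus of a biharmonic total field on an open set determines the field when the incident wave is unknown. We allow all incident waves of polynomial growth and four boundary conditions, including the clamped one. In three dimensions, we prove that every total field is determined up to a constant phase and complex conjugation if and only if the obstacle is not a body of revolution. For a body of revolution other than a ball, the only further ambiguity is the mirror image of a single azimuthal mode. In two dimensions no obstacle is exceptional. The proof uses the evanescent part of the field and a rigidity theorem for common ratios of Helmholtz and modified Helmholtz waves.

**Keywords:** biharmonic wave equation, phase retrieval, unknown incident field, body of revolution, uniqueness.

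## 1. Introduction

The biharmonic wave equation describes flexural waves in thin plates. Its solutions split into a propagating Helmholtz part and an evanescent modified Helmholtz part, which an obstacle couples through its boundary condition. The forward problem is treated in [2, 5, 18]. Uniqueness theorems for the inverse obstacle problem are given in [6, 18], and an imaging method for phased and phaseless data in [19].

Intensities are easier to measure than phases, and the usual way to recover a phase is interference with a known wave. For the Helmholtz equation, Novikov obtained explicit formulas with a plane reference wave [13], and uniqueness along rays from the Atkinson–Wilcox expansion [14]. Novikov and Sivkin [15] recently treated spherical reference waves. The closest work to ours is that of Cheng and Xu [3]. They proved that, for a known incident plane wave, the modulus of a biharmonic total field on an open set determines both parts of the field. Their proof reads off the far-field patterns from the interference with that plane wave.

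Less is known without a reference wave. Jaming and Pérez-Esteva [10] asked whether a Helmholtz solution is determined by its modulus up to a constant phase and conjugation, and studied several classes of solutions. Some restriction is necessary, even in two dimensions, because all plane waves have the same modulus. For the free Schrödinger evolution, Pineau, Ramos and Taylor [16] obtained counterexamples by reversing an angular momentum. Our counterexamples use the same mechanism.

We ask whether the incident field in [3] needs to be known at all. There are two contributions. Firstly, we give a sharp answer for each of the four boundary conditions in [3] that produce an evanescent part. The modulus determines every total field up to phase and conjugation, unless the obstacle is a three-dimensional body of revolution, in which case it does not (Theorems 3.1 and 3.2). The competing field is not required to satisfy any boundary condition, so the obstacle need not be known either. Secondly, we prove the rigidity theorem behind this dichotomy (Theorem 4.1). It says that the relative phase of an ambiguous pair is given by a rational function which is homogeneous about some point. Ratios and common zero sets of solutions of a single equation are studied in [1, 8, 12]. Here the presence of two wavenumbers forces rationality, and a theorem of Halphen leads to homogeneity.

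Section 2 formulates the problem and separates the intensity into three parts. Section 3 contains the uniqueness theorems. The rigidity theorem is proved in Section 4, and Section 5 concludes.

## 2. Problem formulation and preliminaries

Let $D\subset\mathbb R^m$, $m=2,3$, be a nonempty bounded open set with $C^2$ boundary, outer normal $\nu$ and connected exterior $G=\mathbb R^m\setminus\overline D$. Fix $k>0$, and write $r=|x|$, $\hat x=x/r$. A *wave* is a solution of $\Delta^2u=k^4u$ outside a compact set that grows at most polynomially. As in [2, 5], put
$$v=\tfrac12(u-k^{-2}\Delta u),\qquad w=\tfrac12(u+k^{-2}\Delta u).$$
Then $u=v+w$, $\Delta v=-k^2v$ and $\Delta w=k^2w$. By interior estimates, $v$ and $w$ also grow at most polynomially.

A *total field* is a wave in $G$ with $v,w\in C^1(\overline G)$ and $\mathscr Bu=0$ on $\partial D$, where $\mathscr Bu$ is one of
$$(u,\partial_\nu u),\qquad(\Delta u,\partial_\nu\Delta u),\qquad(u,\partial_\nu\Delta u),\qquad(\partial_\nu u,\Delta u).$$
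These conditions correspond to the four choices of $\varepsilon_1,\varepsilon_2\in\{\pm1\}$ in
$$v=\varepsilon_1w,\qquad \partial_\nu v=\varepsilon_2\partial_\nu w\qquad\text{on }\partial D.\tag{2.1}$$
Two waves are *equivalent*, written $u^\sharp\sim u$, if $u^\sharp=cu$ or $u^\sharp=c\bar u$ for a constant $c$ with $|c|=1$. Both operations preserve the modulus and (2.1). A *body of revolution* is a set invariant under all rotations about some line in $\mathbb R^3$.

Let $\Phi_k$ be the outgoing fundamental solution of the Helmholtz equation, and $\Phi_{ik}$ the decaying one of the modified Helmholtz equation. A *potential* means a sum of a single and a double layer potential on a circle or sphere.

**Lemma 2.1.** *(a) Let $u$ be a wave. For large $|x|$, $w$ is a potential with kernel $\Phi_{ik}$, and $v=v^i+v^s$, where $v^s$ is a potential with kernel $\Phi_k$ and $v^i$ is entire with*
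$$|v^i(z)|\le C(1+|z|)^Ne^{k|\operatorname{Im}z|},\qquad z\in\mathbb C^m.$$
*(b) If $u\not\equiv0$ is a total field, then neither $v$ nor $w$ vanishes identically on $\partial D$.*

*Proof.* (a) Apply Green's formula to $v$ and $w$ in $R<|x|<R'$. The outer boundary term does not depend on $R'$, so it defines a solution of polynomial growth in $\mathbb R^m$. For $w$, its Fourier transform is annihilated by $|\xi|^2+k^2$ and vanishes. For $v$, the Fourier transform is supported in $|\xi|=k$, and the Paley–Wiener–Schwartz theorem gives the bound.

(b) Otherwise $w=0$ on $\partial D$ by (2.1), so $w\equiv0$ by the maximum principle. Then $v$ has zero Cauchy data and vanishes by Holmgren's theorem [4, Theorem 2.3]. ∎

We call $v^i$ the *incident field*. In the notation of [3], $v^s=u_H$ and $w=u_M$. For $\partial D\in C^{4,\alpha}$, each entire Helmholtz solution of polynomial growth is the incident field of exactly one total field. This follows from well-posedness ([18, Section 4], [3, Remark 2.1]) and elliptic regularity, and is used only in Theorems 3.2 and 3.4.

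The next lemma separates the intensity according to rates of decay, with no knowledge of $v^i$.

**Lemma 2.2.** *If two waves satisfy $|u|=|u^\sharp|$ for large $|x|$, then for large $|x|$*
$$|v|=|v^\sharp|,\qquad \operatorname{Re}(v\bar w)=\operatorname{Re}\big(v^\sharp\overline{w^\sharp}\big),\qquad |w|=|w^\sharp|.$$

*Proof.* Fix $\hat x$ and a large $R$. Let $\mathcal N$ be the algebra of functions holomorphic near $S=\{r\in\mathbb C:|r|\ge R,\ \operatorname{Im}r\ge0\}$ that satisfy a bound $|F(r)|\le C|r|^Ne^{C\operatorname{Im}r}$ on $S$.

If $F\in\mathcal N$ decays exponentially as $r\to+\infty$, then $F=0$. Indeed, $z=r+R^2/r$ turns $r^{-N}e^{iCr}F$ into a bounded holomorphic function $g$ in the upper half-plane with $\int_{\mathbb R}(1+z^2)^{-1}\log|g|\,dz=-\infty$. Such a function vanishes [11, Chapter III].

For bounded $y$, the distance $|r\hat x-y|$ extends to $S$ as
$$\delta=r\big(1-2r^{-1}\hat x\cdot y+r^{-2}|y|^2\big)^{1/2}=r+O(1).\tag{2.2}$$
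The usual asymptotics of $H_0^{(1)}(k\delta)$ and $K_0(k\delta)$ hold for $-\pi/4\le\arg\delta\le5\pi/4$, and for $m=3$ the kernels are elementary. By Lemma 2.1, $v(r\hat x)$ and $e^{kr}w(r\hat x)$ therefore extend to elements of $\mathcal N$. The same holds for the parts of $\bar u$, $u^\sharp$ and $\overline{u^\sharp}$. Hence
$$0=|u|^2-|u^\sharp|^2=F_0+e^{-kr}F_1+e^{-2kr}F_2,\qquad F_j\in\mathcal N,$$
where the three terms are the differences of $|v|^2$, $2\operatorname{Re}(v\bar w)$ and $|w|^2$. Thus $F_0$ decays exponentially and vanishes. The same argument then gives $F_1=0$, and so $F_2=0$. ∎

## 3. Uniqueness of phase retrieval

**Theorem 3.1.** *Let $u\not\equiv0$ be a total field, and let $u^\sharp$ be any wave in a connected open set $G^\sharp\subset G$ with bounded complement. Suppose that $|u|=|u^\sharp|$ on a nonempty open set $\Omega\subset G^\sharp$. Then $u^\sharp\sim u$, unless $m=3$ and one of the following holds.*

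*(i) $D$ is a body of revolution and, in cylindrical coordinates $(\rho,\varphi,z)$ about an axis of $D$,*
$$u=U(\rho,z)\Theta(\varphi),\qquad u^\sharp\sim U(\rho,z)\overline{\Theta(\varphi)},\qquad \Theta=ae^{in\varphi}+be^{-in\varphi},$$
*with an integer $n\ge1$ and $|a|\ne|b|$.*

*(ii) $D$ is a ball and, in polar coordinates about its center, $u=R_1(r)Y_1(\hat x)+R_2(r)Y_2(\hat x)$ with spherical harmonics $Y_1,Y_2$.*

The proof uses Theorem 4.1, which is proved independently in the next section.

*Proof.* **Step 1: A common phase factor.** By analyticity, $|u|=|u^\sharp|$ in $G^\sharp$. Lemma 2.2 shows that $\operatorname{Im}(v\bar w)$ and $\operatorname{Im}(v^\sharp\overline{w^\sharp})$ have equal squares. Being analytic, they agree up to a constant sign. After conjugating $u^\sharp$ if necessary, we have $v^\sharp\overline{w^\sharp}=v\bar w$. Where $w\neq0$, this gives
$$v^\sharp=qv,\qquad w^\sharp=qw,\qquad |q|=1.$$
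If $q$ is constant we are done. Otherwise $f=i(1-q)/(1+q)$ is real and nonconstant, and
$$f\,(v+v^\sharp)=i(v-v^\sharp),\qquad f\,(w+w^\sharp)=i(w-w^\sharp).\tag{3.1}$$
Write $v+v^\sharp=v_1+iv_2$ and $w+w^\sharp=w_1+iw_2$ with real $v_j,w_j$. Neither sum vanishes identically, by Lemma 2.1(b).

**Step 2: Linearly dependent $w_1,w_2$.** In this case $(1+q)w=c(1+\bar q)\bar w$ with $|c|=1$, that is, $w^\sharp=c\bar w$. Put $g=v/w$, so that $v^\sharp=cg\bar w$. Both $gw$ and $g\bar w$ solve the Helmholtz equation for large $|x|$. After clearing denominators, analyticity shows that they do so in all of $G\cap\{w\ne0\}$. Dividing the two equations by $w$ and $\bar w$ and subtracting gives
$$\nabla g\cdot\operatorname{Im}(\nabla w/w)=0.$$

Take an open piece of $\partial D$ on which $w\ne0$. There (2.1) gives $g=\varepsilon_1$ and $\nabla g=(\varepsilon_2-\varepsilon_1)(\partial_\nu w/w)\nu$. Hence $\partial_\nu g\,\operatorname{Im}\partial_\nu g=0$, so $\partial_\nu g$ is real. The Helmholtz solution $(g-\bar g)w$ has zero Cauchy data on this piece and vanishes near it. By analyticity $v\bar w$ is real in $G$. Thus $v^\sharp=c\bar v$, and $u^\sharp=c\bar u$.

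From now on $w_1,w_2$ are linearly independent. By (3.1), $f$ is admissible in the sense of Section 4. So $m=3$, and case (a) or (b) of Theorem 4.1 holds.

**Step 3: Case (a).** Here $q=q(\varphi)$. Since $v$ and $qv$ solve the same equation, $2q'\partial_\varphi v+q''v=0$, and likewise for $w$. On an angular interval where $q'\ne0$, both $v$ and $w$ are therefore functions of $(\rho,z)$ times $\Theta=(q')^{-1/2}$.

Separating variables in the equations for $w$ and $qw$ shows that $\Theta$ and $q\Theta$ solve $y''+n^2y=0$ with the same constant $n^2$. By analyticity $\partial_\varphi^2+n^2$ annihilates $w$ and $w^\sharp$ for large $|x|$. Periodicity lets us take $n$ to be a nonnegative integer, and $n\neq0$ because $q$ is not constant. So $\Theta=ae^{in\varphi}+be^{-in\varphi}$. The modulus of such a function determines $|a|^2+|b|^2$ and $a\bar b$, and hence determines it up to phase and conjugation. As $q$ is not constant, $q\Theta=c\overline\Theta$ and $|a|\ne|b|$.

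In particular $\Theta$ has no zeros, and $\partial_\varphi(v/\Theta)=\partial_\varphi(w/\Theta)=0$ throughout $G$ off the axis. Suppose that $\partial_\varphi$ is transversal to $\partial D$ somewhere. By (2.1), $v-\varepsilon_1w$ then vanishes on an open set. There $w$ solves both $\Delta w=k^2w$ and $\Delta w=-k^2w$, so $w\equiv0$, a contradiction. Hence $\partial_\varphi$ is tangent to $\partial D$, and (i) holds.

**Step 4: Case (b).** Here
$$v_j-\varepsilon_1w_j=Z_{j1}(r)Y_1+Z_{j2}(r)Y_2,\qquad j=1,2,$$
where the real matrix $Z$ consists of combinations of spherical Bessel functions. Its determinant is a sum of exponentials with coefficients rational in $r$. The coefficient of $e^{-2kr}$ is nonzero because $w_1,w_2$ are independent. So the zeros of $\det Z$ in $r>0$ are isolated.

The identity
$$2(v-\varepsilon_1w)=(1-if)\sum_{l=1}^2(Z_{1l}+iZ_{2l})Y_l$$
extends to $\overline G\setminus\{0\}$ off the poles of the rational function $f$. By (2.1), $\det Z(r)=0$ at every point of $\partial D$ outside the nowhere dense algebraic cone on which $Y_1$ or the denominator of $f$ vanishes.

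Suppose that $0<|\nu\cdot\hat x|<1$ on an open piece of $\partial D$. Radial projection is open there, so a smaller piece avoids the cone. On it $r$ takes an interval of values, which is impossible. Thus $|\nu\cdot\hat x|$ takes only the values $0$ and $1$ on $\partial D\setminus\{0\}$. On each component it equals $1$ at a farthest point, and hence everywhere. The components of $\partial D$ are therefore spheres about $0$, and $D$ is a ball because $G$ is connected. Finally, $u=\frac12(1-if)(u+u^\sharp)$, and each $(1-if)Y_j$ is a spherical harmonic. This is (ii). ∎

The rotational symmetry in Theorem 3.1 always produces an ambiguity.

**Theorem 3.2.** *Let $\partial D\in C^{4,\alpha}$, and let $\Omega\subset G$ be nonempty and open. The following are equivalent.*

1. *Any two total fields with the same modulus on $\Omega$ are equivalent.*
2. *Either $m=2$, or $m=3$ and $D$ is not a body of revolution.*

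*Proof.* Theorem 3.1 shows that 2 implies 1. Conversely, let $D$ be a body of revolution. Let $\mathcal U$ be the space of functions $U(\rho,z)$ for which $Ue^{i\varphi}$ is a total field. By well-posedness and symmetry, the incident fields $j_n(kr)P_n^1(\cos\theta)e^{i\varphi}$, $n=1,2$, give two independent elements of $\mathcal U$.

The reflection $\varphi\mapsto-\varphi$ preserves $D$. Combining it with conjugation shows that $\mathcal U$ is closed under conjugation, so $\mathcal U$ contains independent real functions $U_1,U_2$. The total fields $(U_1+iU_2)e^{\pm i\varphi}$ have equal moduli and are not equivalent. ∎

**Remark 3.3.** (1) In case (i), $\overline{\Theta(\varphi)}=c\,\Theta(\varphi_0-\varphi)$ for suitable $\varphi_0$ and $|c|=1$. So $U\overline\Theta$ is, up to phase, a mirror image of $u$ and is itself a total field. Thus (i) is a complete description of the ambiguities when $D$ is not a ball.

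(2) Case (ii) cannot be omitted. Let $P=x_1^2+\zeta x_2^2+\zeta^2x_3^2$ with $\zeta=e^{2\pi i/3}$. Both $P$ and $x_1x_2x_3P$ are harmonic (cf. [8]). For a ball about $0$ there are real functions $R_n\not\equiv0$ such that $R_n(r)H(x)$ is a total field for every homogeneous harmonic polynomial $H$ of degree $n$, since (2.1) imposes two real conditions on three real parameters. The total fields
$$P\,(R_2+ix_1x_2x_3R_5),\qquad \overline P\,(R_2+ix_1x_2x_3R_5)$$
have equal moduli. Their quotient is neither constant nor a function of an azimuthal angle, even after one of them is conjugated.

For the inverse problem, let $u_j(\cdot,d)$ be the total field of $(D_j,\mathscr B_j)$ with incident field $e^{ikx\cdot d}$. By [3, Theorem 3.4], the equality $|u_1(\cdot,d)|=|u_2(\cdot,d)|$ on $\Omega$ for all $d$ implies $D_1=D_2$ and $\mathscr B_1=\mathscr B_2$. We can now add that a wrong obstacle cannot be compensated by a wrong illumination.

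**Theorem 3.4.** *Let $D_1,D_2$ be connected obstacles with $C^{4,\alpha}$ boundaries. Let $\Omega$ be a nonempty open subset of the unbounded component of their common exterior. Suppose that for each $d\in\mathbb S^{m-1}$ some total field of $(D_2,\mathscr B_2)$ has modulus $|u_1(\cdot,d)|$ on $\Omega$. Then $D_1=D_2$ and $\mathscr B_1=\mathscr B_2$.*

*Proof.* In case (i) of Theorem 3.1 the incident field vanishes on the axis. In case (ii) it contains spherical harmonics of at most two degrees. A plane wave has neither property. So the given total field is equivalent to one that equals $u_1(\cdot,d)$ in the unbounded component. That field has incident field $e^{ikx\cdot d}$ and is therefore $u_2(\cdot,d)$. Now apply the result just quoted. ∎

## 4. Common ratios of Helmholtz and modified Helmholtz waves

In this section solutions are defined for large $|x|$. A nonconstant real function $f$ is *admissible* if
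$$f=\frac{w_1^*}{w_1}=\frac{w_2^*}{w_2}=\frac{v^*}{v},$$
where $w_j,w_j^*$ are real decaying solutions of $\Delta w=k^2w$, the functions $w_1,w_2$ are linearly independent, and $v\not\equiv0$ and $v^*$ are Helmholtz solutions of polynomial growth.

For $\lambda=\pm k^2$, let $\mathcal S_\lambda$ be the space of solutions of
$$\Delta\phi=\lambda\phi,\qquad T\phi:=2\nabla f\cdot\nabla\phi+\phi\,\Delta f=0,\tag{4.1}$$
where the second equation is imposed off the singularities of $f$. It says that $f\phi$ also solves the first equation. Thus $w_1,w_2\in\mathcal S_{k^2}$ and $v\in\mathcal S_{-k^2}$.

**Theorem 4.1.** *For $m=2$ there is no admissible function. For $m=3$ every admissible $f$ is rational, and after a rigid motion one of the following holds.*

*(a) $f$ depends only on the azimuthal angle $\varphi$.*

*(b) $f$ is homogeneous of degree zero. There are independent real spherical harmonics $Y_1,Y_2$ such that $fY_j$ is a spherical harmonic of the same degree as $Y_j$, and each $\mathcal S_\lambda$ is spanned by separated solutions $R(r)Y_j(\hat x)$, $j=1,2$.*

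### 4.1. Three-dimensional case

Let $\Sigma=\{\omega\in\mathbb C^3:\omega\cdot\omega=1\}$. We write $x=r\omega$ with complex $r$ and $\omega\in\Sigma$, and put $s=1/r$. Let $\mathcal O$ be the ring of functions of $(s,\omega)$ holomorphic near $\{0\}\times\Sigma$. Distinct exponentials $e^{\kappa r}$ are linearly independent over $\mathcal O$.

For $\kappa\ne0$, let $\mathcal H_\kappa$ consist of the solutions of $\Delta\phi=\kappa^2\phi$ of the form $\phi=r^{-1}e^{-\kappa r}A$ with $A=\sum A_j(\omega)s^j\in\mathcal O$. The equation amounts to
$$2\kappa(j+1)A_{j+1}=-\big(j(j+1)+\Delta_{\mathbb S}\big)A_j,\tag{4.2}$$
where $\Delta_{\mathbb S}$ is the spherical Laplacian. So the far-field pattern $\phi^\infty=A_0$ determines $\phi$. The recursion also shows that allowing $A$ a pole at $s=0$ gives no new solutions.

By (2.2), potentials with kernel $\Phi_{ik}$ or $\Phi_k$ belong to $\mathcal H_k$ or $\mathcal H_{-ik}$, respectively, and satisfy $|\phi^\infty(\omega)|\le Ce^{C|\omega|}$. This is the Atkinson–Wilcox expansion [17]. Define
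$$\tilde\phi(r,\omega)=\phi(-r,-\omega),\qquad E_\kappa[F](x)=\int_{\mathbb S^2}F(\omega)e^{-\kappa x\cdot\omega}\,d\omega .$$
The substitution defining $\tilde\phi$ leaves $x$ unchanged, so $\tilde\phi$ solves the same equation as $\phi$. For potentials,
$$E_\kappa[\phi^\infty]=-\frac{2\pi}{\kappa}(\phi+\tilde\phi).\tag{4.3}$$
Indeed, for $\phi=e^{-\kappa\delta}/\delta$ both sides equal $4\pi\sinh(\kappa\delta)/(\kappa\delta)$, and the general case follows by superposition.

The first lemma transfers a bilinear identity from decaying solutions to growing ones.

**Lemma 4.2.** *Let $\kappa=\pm ik$, $\phi_j\in\mathcal H_k$ and $\psi_j\in\mathcal H_\kappa$. If the finite sum $\sum\phi_j\psi_j$ vanishes, then so does $\sum\tilde\phi_j\psi_j$.*

*Proof.* **Step 1: Asymptotics.** For $F\in C^\infty(\mathbb S^2)$ and real $\omega$, let $M(\omega,c)$ be the mean of $F$ over the circle $\{\omega':\omega'\cdot\omega=c\}$. Integration by parts gives
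$$E_t[F](r\omega)=2\pi\int_{-1}^1e^{-trc}M(\omega,c)\,dc\sim-2\pi e^{-tr}\sum_{j\ge0}\frac{\partial_c^jM(\omega,1)}{(tr)^{j+1}}\tag{4.4}$$
as $tr\to\infty$ in a closed subsector of the left half-plane. The remainders are controlled by $C^N$ norms of $F$.

Differentiating Darboux's equation $\partial_c((1-c^2)\partial_cM)=\Delta_{\mathbb S}M$ at $c=1$ shows that the functions $t^{-j}\partial_c^jM(\omega,1)$ satisfy (4.2) with $\kappa=t$. So for $\phi\in\mathcal H_t$, the expansion of $E_t[\phi^\infty]$ is that of $-2\pi\phi/t$. Replacing $(r,\omega)$ by $(-r,-\omega)$ shows that in the right half-plane it is that of $-2\pi\tilde\phi/t$.

**Step 2: A product formula.** We use the standard parametrization of the convolution of two spheres. For $t\ne0$ put $p=(t^2+k^2-\kappa^2)/(2t)$, $\varrho^2=k^2-p^2$ and
$$I_t(\omega)=\frac{t}{k\kappa}\sum_j\int_{\theta\in\mathbb S^2,\ \theta\perp\omega}\phi_j^\infty\Big(\frac{p\omega+\varrho\theta}{k}\Big)\,\psi_j^\infty\Big(\frac{(t-p)\omega-\varrho\theta}{\kappa}\Big)\,d\theta .$$
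Both arguments lie on $\Sigma$, and the integral is even in $\varrho$. With the far-field patterns held fixed, $I_t\in C^\infty(\mathbb S^2)$ is therefore holomorphic in $t\ne0$ and $\kappa\ne0$. We claim that
$$\sum_jE_k[\phi_j^\infty]\,E_\kappa[\psi_j^\infty]=\int_{k-\kappa}^{k+\kappa}E_t[I_t]\,dt,\tag{4.5}$$
where the integral is along the segment. For $0<\kappa<k$, this is the substitution $k\omega_1=p\omega+\varrho\theta$, $\kappa\omega_2=(t-p)\omega-\varrho\theta$, under which $d\omega_1\,d\omega_2=(k\kappa)^{-1}t\,dt\,d\omega\,d\theta$. For nonreal $\kappa$ the segment avoids $0$, and (4.5) follows by analytic continuation.

**Step 3: Vanishing of $I_t$.** Evaluate (4.5) at $x=r\omega$ with $r=-\mu/(k+\kappa)$ and $\mu\to+\infty$. Then $\operatorname{Re}(kr)=\operatorname{Re}(\kappa r)=-\mu/2$. By Step 1 and the hypothesis, the left side is $O(\mu^{-N}e^\mu)$ for every $N$.

On the right put $t=k+\kappa-\kappa\sigma$, $0\le\sigma\le2$. Then $-tr=\mu(1-\gamma\sigma)$ with $\gamma=(1\pm i)/2$. Suppose that $I_t$ does not vanish identically, so that $I_t=\sigma^nJ+O(\sigma^{n+1})$ with $J\not\equiv0$. The range $\sigma\ge1$ contributes $O(e^{\mu/2})$. For $\sigma\le1$, (4.4) gives
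$$E_t[I_t](r\omega)=\frac{2\pi}{\mu}e^{\mu(1-\gamma\sigma)}\sigma^n\big(J(\omega)+O(\sigma+\mu^{-1})\big).$$
The right side of (4.5) is thus $Ce^\mu\mu^{-n-2}(J(\omega)+O(\mu^{-1}))$ with $C\ne0$, a contradiction.

Hence both sides of (4.5) vanish on $\mathbb C^3$. Now take $r=\mu/(k-\kappa)$, for which $\operatorname{Re}(kr)>0>\operatorname{Re}(\kappa r)$. By Step 1, every coefficient in the convergent expansion of $\sum\tilde\phi_j\psi_j$ vanishes. ∎

For the rest of this subsection $f$ is admissible.

**Lemma 4.3.** *The function $f$ is rational.*

*Proof.* Write $w=w_1$ and $w^*=w_1^*$, and split $v,v^*$ as in Lemma 2.1. Then
$$v^{*i}w-v^iw^*=v^sw^*-v^{*s}w .$$
Applying the tilde gives a second linear equation for the same entire functions $v^i,v^{*i}$. Suppose that $\Lambda=w^*\tilde w-w\tilde w^*\in\mathcal O$ is not zero. By Cramer's rule,
$$\Lambda v=e^{ikr}N_++e^{-ikr}N_-,\qquad N_\pm\in\mathcal O,$$
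and similarly for $v^*$.

We show that $N_\pm/\Lambda$ can have poles only along $s=0$. In the local ring at a point $(0,\omega_0)$, cancel the common factors of $\Lambda,N_+,N_-$. Suppose that $\Lambda$ retains an irreducible factor other than $s$, with zero set $X$. Since $v$ is holomorphic for $s\ne0$, we have $e^{2ik/s}N_++N_-=0$ on $X\setminus\{s=0\}$. Thus neither of $N_\pm$ vanishes identically on $X$. Choose a holomorphic curve in $X$ through $(0,\omega_0)$ on which $sN_+N_-\not\equiv0$. Along it $e^{2ik/s}$ would be meromorphic, which is false.

So $v=v_++v_-$, where $e^{\mp ikr}v_\pm$ has at most a pole along $s=0$. By independence of exponentials each term solves the Helmholtz equation, and hence $v_\pm\in\mathcal H_{\mp ik}$. The same holds for $v^*$, and $v_\pm^*w=v_\pm w^*$. Lemma 4.2 gives $v_\pm^*\tilde w=v_\pm\tilde w^*$. Therefore $\Lambda v_\pm=0$, contrary to $v\not\equiv0$.

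We conclude that $\Lambda=0$. By (4.3), $f=E_k[w^{*\infty}]/E_k[w^\infty]$ is meromorphic in $\mathbb C^3$. It is also a quotient of two elements of $\mathcal O$. Since $(s,\omega)\mapsto[s:\omega]$ is locally biholomorphic, $f$ is meromorphic on $\mathbb{CP}^3$ outside the conic $x\cdot x=0$ in the plane at infinity. Meromorphic functions extend across analytic sets of codimension two, and those on $\mathbb{CP}^3$ are rational [9]. ∎

Write $f=P_1/P_2$ with coprime real polynomials. The leading terms of $P_1w_1=P_2w_1^*$ show that $\deg P_1=\deg P_2$ and that
$$f_\infty(\omega):=\lim_{r\to\infty}f(r\omega)=w_1^{*\infty}(\omega)/w_1^\infty(\omega)$$
for generic $\omega$. This rational function is not constant, because far-field patterns determine solutions.

**Lemma 4.4.** *Suppose that case (a) of Theorem 4.1 does not hold. Then any five differential operators with polynomial coefficients satisfy a nontrivial linear relation on $\mathcal S_\lambda$ with polynomial coefficients. Moreover, $\dim\mathcal S_\lambda\le4$.*

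*Proof.* Suppose first that all regular level surfaces of $f$ are totally umbilic, that is, pieces of spheres or planes. Near a regular direction of $f_\infty$ they are unbounded, by the implicit function theorem in $(s,\omega)$. So infinitely many of the sets $\{P_1=cP_2\}$ contain a plane. Two such planes can meet only in one of the finitely many lines contained in $\{P_1=P_2=0\}$. Hence infinitely many of them are parallel, or infinitely many contain one line. A rational function vanishing on infinitely many planes is zero. Applying this to derivatives of $f$ shows that $f$ depends only on one Cartesian coordinate, or only on an azimuthal angle. The first is impossible since $f_\infty$ is not constant, and the second is case (a).

So some level surface has a regular nonumbilic point. Applying $\Delta-\lambda$ to $T\phi=0$ gives a third equation on $\mathcal S_\lambda$:
$$4\,\nabla^2f:\nabla^2\phi+4\,\nabla\Delta f\cdot\nabla\phi+\phi\,\Delta^2f=0 .$$
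At that point use the frame formed by the principal directions and the normal. The principal symbols of the three equations generate the ideal $(\xi_1^2,\xi_2^2,\xi_3)$, which has codimension four. In each degree this is a lower bound for the rank of a matrix with rational entries. So the codimension over the field $\mathbb C(x)$ is at most four.

By induction on the order, every differential operator with rational coefficients agrees on $\mathcal S_\lambda$ with a $\mathbb C(x)$-linear combination of four fixed operators. This proves the first assertion. It also shows that at a generic point four numbers determine the Taylor series of a solution, which proves the second. ∎

Assume from now on that case (a) does not hold. Let $\mathcal W$ be the complex span of $w_1,w_2$, and write $w^*=fw$ for $w\in\mathcal W$. We need the following classical result.

**Halphen's theorem** (see [7]). *If $a_0,a_1$ are rational and bounded at infinity, and $y''+a_1y'+a_0y=0$ has a fundamental system meromorphic in $\mathbb C$, then it has a fundamental system of the form $R_j(t)e^{c_jt}$ with rational $R_j$.*

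**Lemma 4.5.** *There are $w\in\mathcal W\setminus\{0\}$ and $x_0\in\mathbb C^3$ such that $e^{-kx_0\cdot\omega}w^\infty$ and $e^{-kx_0\cdot\omega}w^{*\infty}$ are finite sums of spherical harmonics.*

*Proof.* **Step 1: Equations for the far-field patterns.** Put $F_j=w_j^\infty$ and $\mathbf F=(F_1,F_2)$. Let $L_1,L_2,L_3$ be products, possibly empty, of the rotation fields $x_i\partial_j-x_j\partial_i$. Lemma 4.4 gives a nontrivial relation
$$\sum_{l=1}^3(\alpha_lL_l+\beta_l\partial_1L_l)\,w=0,\qquad w\in\mathcal W,$$
with polynomials $\alpha_l,\beta_l$ and $\beta_3=0$. Let $N$ be their largest degree, and let $\alpha_l^N,\beta_l^N$ be their homogeneous parts of degree $N$. The leading term at infinity gives
$$\sum_{l=1}^3\big(\alpha_l^N(\omega)-k\omega_1\beta_l^N(\omega)\big)L_l\mathbf F=0 .$$
This relation is nontrivial, since $\alpha_l^N$ and $\omega_1\beta_l^N$ have opposite parity. So $\mathbf F$ and all its derivatives span a space of dimension at most two over the rational functions on $\Sigma$.

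The quadric $\Sigma$ carries two families of complex lines. One of them, apart from a single limiting line, is given by
$$\omega(\tau,t)=\tfrac12\ell'(\tau)+t\,\ell(\tau),\qquad \ell(\tau)=\big(1-\tau^2,\ i(1+\tau^2),\ 2\tau\big).$$
Here $\ell\cdot\ell=\ell\cdot\ell'=0$ and $\ell'\cdot\ell'=4$. These coordinates cover the real point $\omega(0,0)$. At real points, the real and imaginary parts of the null vector $\partial_t$ span the tangent plane of $\mathbb S^2$. Since $F_2/F_1$ is real and nonconstant there, $\partial_t(F_2/F_1)\not\equiv0$. Thus $\mathbf F$ and $\partial_t\mathbf F$ form a basis of the space above, and $F_1,F_2$ solve a system
$$\partial_t^2F+a_1\partial_tF+a_0F=0,\qquad \partial_\tau F=b_1\partial_tF+b_0F\tag{4.6}$$
with coefficients rational in $(\tau,t)$. A solution is determined by $F$ and $\partial_tF$ at one regular point. So every local solution is a constant linear combination of $F_1,F_2$.

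**Step 2: Restriction to lines.** For $\tau$ outside a countable set, $F_1(\tau,\cdot)$, $F_2(\tau,\cdot)$ and their Wronskian are nonzero entire functions of exponential type. For any such function $y$, the quotients $y'/y$ and $y''/y$ are bounded along some sequence tending to infinity. To see this, let $M(R)$ be the maximum modulus, choose $R_n\to\infty$ with $M(R_n+1)\le CM(R_n)$, and use Cauchy's estimates at a maximum point on $|t|=R_n$. Applied to the Wronskian and then to $F_1$, this shows that $a_1$ and $a_0$ are bounded at $t=\infty$.

By Halphen's theorem, each $F_j(\tau,\cdot)$ is a sum of polynomials times exponentials $e^{ct}$, where
$$c^2+a_1(\tau,\infty)c+a_0(\tau,\infty)=0 .$$
Choose a disc of values of $\tau$ on which the distinct roots $c_j(\tau)$, one or two in number, are holomorphic and remain distinct. For some $n$, the operator $\prod_j(\partial_t-c_j)^{n+1}$ annihilates $F_1$ for uncountably many $\tau$, and hence on the whole disc. Therefore
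$$F_1=\sum_je^{c_j(\tau)t}p_j(\tau,t),$$
where $p_j$ is holomorphic in $\tau$ and a polynomial of degree at most $n$ in $t$. By independence of exponentials, each term solves (4.6). A nonzero term is thus the far-field pattern $w^\infty$ of some $w\in\mathcal W$, and it satisfies
$$(\partial_t-c(\tau))^{n+1}w^\infty=0 .$$

This identity persists under continuation of the algebraic function $c$. Since $w^\infty(\tau,\cdot)$ determines its exponent, $c$ is single valued. The bound $|w^\infty|\le Ce^{C|\omega|}$ gives $|c(\tau)|\le C|\ell(\tau)|$. Hence $c$ is a polynomial of degree at most two, and $c=kx_0\cdot\ell(\tau)$ for some $x_0\in\mathbb C^3$.

**Step 3: Finiteness.** The function $e^{-kx_0\cdot\omega}w^\infty$ is a polynomial of bounded degree on each line of the family. So is $e^{-kx_0\cdot\omega}w^{*\infty}$, because it is holomorphic and differs from the former by the rational factor $f_\infty$.

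The holomorphic functions on $\Sigma$ that are polynomials of degree at most $N$ on each of these lines form a closed $SO(3)$-invariant space. If one of them has a nonzero spherical harmonic component of degree $j$, the space contains every spherical harmonic of that degree. It then contains $(\omega_1+i\omega_2)^j=(-2\tau-2\tau^2t)^j$, so $j\le N$. ∎

**Lemma 4.6.** *The function $f$ is homogeneous of degree zero about a point of $\mathbb R^3$.*

*Proof.* Take $w,x_0$ from Lemma 4.5, and put $Q_j(x)=P_j(x+x_0)$. Let $\phi,\phi^*$ be the decaying solutions whose far-field patterns are the two finite sums in that lemma. From $P_1w=P_2w^*$ and (4.3) we get $P_1E_k[w^\infty]=P_2E_k[w^{*\infty}]$. Translation by $x_0$ gives $Q_1E_k[\phi^\infty]=Q_2E_k[\phi^{*\infty}]$. Using (4.3) again and separating exponentials, we obtain
$$Q_1\phi=Q_2\phi^*,\qquad Q_1\tilde\phi=Q_2\tilde\phi^*.\tag{4.7}$$

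Explicitly,
$$\phi=e^{-kr}\sum_{n=0}^NH_n(x)\,r^{-2n-1}\vartheta_n(r),\qquad H_N\ne0,$$
where $H_n$ is a homogeneous harmonic polynomial of degree $n$ and $e^{-kr}r^{-n-1}\vartheta_n(r)$ is a multiple of $h_n^{(1)}(ikr)$. The polynomial $\vartheta_n$ is monic of degree $n$, and $\vartheta_n(0)\ne0$. Moreover, $\vartheta_n(r)$ and $\vartheta_n(-r)$ have no common zero, since they come from independent solutions of the radial equation.

Restrict (4.7) to the plane $x=\frac r2\ell'(\tau)+\eta\,\ell(\tau)$, on which $x\cdot x=r^2$. This is the plane $x\cdot\ell(\tau)=0$, so a nonzero point lies on at most two such planes. For all but finitely many $\tau$, the restrictions $q_1,q_2\in\mathbb C[r,\eta]$ of $Q_1,Q_2$ are therefore nonzero and coprime. We may also assume $H_N(\ell(\tau))\ne0$, as $x\cdot x$ divides no nonzero harmonic polynomial. By (4.7), for large $M$ the polynomial $q_2$ divides both
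$$\pi_\pm(r,\eta)=\sum_{n=0}^NH_n(x)\,r^{M-2n}\vartheta_n(\pm r).$$

The $n$th term has degree at most $n$ in $\eta$, and its monomials have total degree between $M-n$ and $M$. It follows that $\pi_+$, its lowest homogeneous part and its highest homogeneous part all have the same degree $N$ in $\eta$. Degrees add in products, so the three corresponding degrees also agree for $q_2$.

On the other hand, the leading coefficient of $q_2$ in $\eta$ divides both $r^{M-2N}\vartheta_N(\pm r)$, so it is a monomial. Thus exactly one monomial of $q_2$ has maximal degree in $\eta$, and it belongs to both the lowest and the highest homogeneous part. Hence $q_2$ is homogeneous.

This holds on infinitely many planes, so $Q_2$ is homogeneous. Exchanging $\phi$ and $\phi^*$ gives the same for $Q_1$. Their degrees agree, so $(x-x_0)\cdot\nabla f=0$. Taking real parts for real $x$ proves the lemma, with center $\operatorname{Re}x_0$. ∎

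*Proof of Theorem 4.1 for $m=3$.* Suppose that (a) fails, and place the origin at the center given by Lemma 4.6. Since $f$ is rational, $w_1,w_2,\tilde w_1,\tilde w_2$ all lie in $\mathcal S_{k^2}$. By Lemma 4.4 they form a basis, so the decaying elements of $\mathcal S_{k^2}$ are exactly those of $\mathcal W$.

The operator $r^2T$ acts only in the angular variables. It therefore commutes with $r^2(k^2-\partial_r^2-2r^{-1}\partial_r)$, which equals $\Delta_{\mathbb S}$ on solutions of $\Delta w=k^2w$. Hence $\Delta_{\mathbb S}$ preserves $\mathcal W$, and the span of $w_1^\infty,w_2^\infty$ has a basis of real spherical harmonics $Y_1,Y_2$, of degrees $n_1,n_2$.

Then $h^{(1)}_{n_j}(ikr)Y_j\in\mathcal W$. It follows that $TY_j=0$ and that $fY_j$ is a spherical harmonic of degree $n_j$. For each $\lambda$, the separated solutions $R(r)Y_j$ give four independent elements of $\mathcal S_\lambda$. They span it by Lemma 4.4, which proves (b). ∎

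### 4.2. Two-dimensional case

*Proof of Theorem 4.1 for $m=2$.* Let $f$ be admissible and put $h=w_2/w_1$. The equations $Tw_1=Tw_2=0$ give $\nabla f\cdot\nabla h=0$. The far-field expansions of potentials may be differentiated. So on an arc where $w_1^\infty\ne0$,
$$0=\lim_{r\to\infty}r^2\,\nabla f\cdot\nabla h=\partial_\theta\Big(\frac{w_1^{*\infty}}{w_1^\infty}\Big)\,\partial_\theta\Big(\frac{w_2^\infty}{w_1^\infty}\Big).$$
By analyticity one of the two quotients is constant. The far-field pattern determines a decaying solution, as its expansion in the functions $K_n(kr)e^{in\theta}$ shows. Thus $f$ or $h$ is constant, contrary to admissibility. ∎

## 5. Conclusion

For the four boundary conditions that couple the two parts of a biharmonic wave, phase retrieval from an open set requires no knowledge of the incident field or of the obstacle. Apart from a constant phase and conjugation, ambiguities occur exactly for three-dimensional bodies of revolution. They are classified completely unless the body is a ball, and they never affect the total field of an incident plane wave.

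For the other two conditions in [3], $(u,\Delta u)$ and $(\partial_\nu u,\partial_\nu\Delta u)$, the evanescent part vanishes. The problem then becomes the acoustic one, to which our proof does not apply. We have not addressed stability or a full list of the ambiguities for a ball.
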